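# Optimal $L_1$ Selection of Variable Bandwidths with Arbitrary Dependence on the Sample Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berlinet, Biau and Rouvière (2005) bound the $L_1$ error of a selected variable kernel estimate by about five times the best risk $R$ in the class, plus a remainder that grows with the number of cells used to partition the sample. We show that this growth can be stopped. Our bound is never larger than theirs. Its remainder is at most of order $\sqrt R$, up to a logarithm and a parametric term, even when the bandwidth parameters are arbitrary measurable functions of the sample point. For sample point estimates on $\mathbb R^d$ with a completely free bandwidth, we obtain the error $R^{(d+1)/(2d+1)}$ for every density, up to a logarithm when $d\ge2$. Both exponents are optimal. On the real line, the smallest worst-case ratio to the sample point oracle is exactly of order $n^{1/6}$.

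**Index Terms** — Variable kernel estimate, sample point estimate, oracle inequality, minimax lower bound.

**AMS Classification:** 62G05, 62G07.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on $\mathbb R^d$, and let $K_h$ denote a kernel scaled to bandwidth $h$. A *variable kernel estimate* has the form
$$\frac1n\sum_{i=1}^nK_{h(x,X_i)}(x-X_i).$$
It is a *balloon estimate* if $h$ depends only on the location $x$. It is a *sample point estimate* if $h$ depends only on $X_i$ (Breiman, Meisel and Purcell, 1977; Abramson, 1982). We wish to choose $h$ from the data and to compare the resulting $L_1$ error with the smallest risk $R$ attained by a fixed bandwidth function in a given class.

Devroye and Lugosi (2000) proved that no rule comes within a constant factor of the best balloon estimate. Positive results were then obtained for constrained classes by Devroye, Lugosi and Udina (2000) and, more generally, by Berlinet, Biau and Rouvière (2005). The latter divide the locations into $r_1$ cells and the sample points into $r_2$ cells, with $p$ parameters for each pair of cells. Using $m$ validation points, they select an estimate whose expected error is at most
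$$5\Big(1+\frac{2m}{n-m}+8\sqrt{\frac mn}\Big)R+8\sqrt{\frac{H_0}m}+\frac5n,\tag{1.1}$$
where the complexity $H_0$, recalled in Section 3, exceeds $r_1r_2p\log n$. This bound gives no information once $r_2$ reaches $m/\log n$, or when the admissible cells are too varied.

Later work on selection retains a remainder that grows with the complexity of the class. Biau and Devroye (2005) choose the complexity by penalization. Mahalanabis and Štefankovič (2008) obtain the factor 3 for candidates that need not integrate to one. Bousquet, Kane and Moran (2019) show that 3 is optimal for selection from general finite classes, and that 2 is attainable by leaving the class; see also Kale, Shaeiri and Talwar (2026). Goldenshluger and Lepski (2011, 2014) select fixed or location-dependent bandwidths, while Hall (1992) and Giné and Sang (2010) study Abramson's particular choice. We know of no guarantee relative to an oracle whose bandwidth depends arbitrarily on the sample point.

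We prove such guarantees, for all densities, and determine their exponents.

- The remainder in (1.1) can be replaced by the smaller of itself and a term which is essentially $(r_1p\log n)^{1/4}\sqrt R$. This term involves neither $r_2$ nor the shape of the sample cells (Theorem 3.1).
- For the class of all sample point estimates, the exponent $1/2$ improves to $(d+1)/(2d+1)$ (Theorem 3.2).
- Neither exponent can be increased, by any estimate (Theorem 3.3).

The leading factor also drops to $3(1+2m/(n-m))$, but the constant 3 comes from the known criterion of Mahalanabis and Štefankovič.

Section 2 describes the selection rule, and Section 3 states the results. Examples follow in Section 4, and all proofs are in Section 5.

## 2 Automatic selection with a pilot estimate

We write $\|g\|=\int|g|$, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Throughout, $n\ge3$ and $1\le m\le n/2$. The letters $c,C$ denote positive constants that depend at most on $d$ and may change between occurrences. As is customary for the combinatorial method, suprema and approximate minimizers are taken to be measurable.

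Let $\mathcal F$ be a class of integrable functions built from $X_1,\dots,X_{n-m}$, and let $\mu_m$ be the empirical measure of the other $m$ observations. The *Yatracos class* of $\mathcal F$ consists of the sets $\{q>q'\}$ with $q,q'\in\mathcal F$ (Yatracos, 1985). Let $\mathbf S$ be the largest number of subsets that it cuts out of $m$ points, the maximum being also over the values of $X_1,\dots,X_{n-m}$. Put
$$H=\max\{\log(2\mathbf S),\,4\log n\},\qquad z=\sqrt{H/m}.$$
With $s_{q,q'}=2\cdot\mathbf 1_{[q>q']}-1$, define
$$\Delta(q)=\sup_{q'\in\mathcal F}\Big\{\int s_{q,q'}\,q-\int s_{q,q'}\,d\mu_m\Big\}.$$
This is a one-sided form of the criterion of Mahalanabis and Štefankovič (2008). A *minimum distance estimate* minimizes $\Delta$ up to $1/n$.

When $\mathcal F$ is large, the criterion cannot distinguish errors below the level $z$. We therefore keep all members of
$$\mathcal F_0=\Big\{q\in\mathcal F:\Delta(q)\le\max\big(\inf_{\mathcal F}\Delta+1/n,\;4z\big)\Big\}$$
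and let a *pilot* $\tilde f$ decide among them. The pilot may be any integrable estimate based on the whole sample. The selected estimate $f_n$ is an element of $\mathcal F_0$ that minimizes $\|q-\tilde f\|$ up to $1/n$.

**Proposition 2.1** *Let $\mathcal E=\inf_{q\in\mathcal F}\|q-f\|$. Then*
$$\mathbf E\|f_n-f\|\le3\,\mathbf E\mathcal E+\min\Big\{7z,\;19\min(\mathbf E\mathcal E,z)+2\,\mathbf E\|\tilde f-f\|+\frac3n\Big\}+\frac3n .$$

The main task is thus to build a pilot that is accurate whenever *some* variable kernel estimate is accurate.

## 3 Selecting a variable bandwidth

Like Berlinet, Biau and Rouvière (2005), we take $K$ to be the uniform density on the closed unit ball. Set $K_h(u)=h^{-\kappa}K(u/h)$ for $h>0$, and $K_h=0$ for $h\le0$. We allow both their normalization $\kappa=1$ and the usual one, $\kappa=d$.

Let $\phi(x,y,\lambda)$ be a measurable function that is polynomial of degree at most $\ell\ge1$ in $\lambda\in\mathbb R^p$. We keep their assumption that
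$$\int K_{\phi(x,y,\lambda)}(x-y)\,dx<\infty\quad\text{for all }y,\lambda.\tag{3.1}$$
Let $\mathcal P_1$ be a class of partitions $P=(B_1,\dots,B_{r_1})$ of $\mathbb R^d$, empty cells being allowed. Let $\Theta_\infty$ be the set of all $\theta=(P,\lambda_1,\dots,\lambda_{r_1})$, where $P\in\mathcal P_1$ and the $\lambda_j:\mathbb R^d\to\mathbb R^p$ are *arbitrary measurable functions*. For $x\in B_j$, put
$$f_{k,\theta}(x)=\frac1k\sum_{i=1}^kK_{\phi(x,X_i,\lambda_j(X_i))}(x-X_i),\qquad R_k(\theta)=\mathbf E\|f_{k,\theta}-f\|.$$

The class covered by (1.1) is the subset $\Theta_{r_2}$ in which all the $\lambda_j$ are constant on the cells of a common partition. This partition is taken from a class $\mathcal P_2$ of partitions into $r_2$ cells.

A partition assigns a vector of cell labels to any $t$ points. Let $\Pi_a(t)$ be the largest number of such vectors produced by $\mathcal P_a$, and set
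$$V=r_1p\log(2dn\ell).$$
We apply Section 2 to $\mathcal F=\{f_{n-m,\theta}:\theta\in\Theta\}$.

**Proposition 3.1** *If $\Theta=\Theta_{r_2}$, then $H\le Cr_2V+2\log\Pi_1(m)+2\log\Pi_2(n)$.*

**Theorem 3.1** *Let $\Theta$ be any nonempty subset of $\Theta_\infty$, and let $R=\inf_{\theta\in\Theta}R_n(\theta)$. There is a pilot such that, for every density $f$, the selected variable kernel estimate satisfies*
$$\mathbf E\|f_n-f\|\le3\Big(1+\frac{2m}{n-m}\Big)R+\min\Bigg\{7\sqrt{\frac Hm},\;CV^{1/4}\sqrt R+C\sqrt{\frac{V+\log\Pi_1(n)}n}\Bigg\}+\frac3n.\tag{3.2}$$
*The constant $C$ is universal.*

For $\Theta=\Theta_{r_2}$ and $\kappa=1$, each term of (3.2) is smaller than its counterpart in (1.1). Indeed, the complexity in (1.1) is
$$\begin{aligned}H_0={}&\big(1+(2+4p)r_1r_2\big)\log2+4r_1r_2p\log\ell+2r_1r_2\log\mathbf S_{\mathcal P}\big(m(n-m)\big)\\&+2r_1r_2p\log\big[(m(n-m)+1)(2(n-m)-1)(m+1)\big],\end{aligned}$$
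where $\mathbf S_{\mathcal P}$ is the shatter coefficient of the products of cells. Proposition 3.1 of Berlinet, Biau and Rouvière states that $\log\mathbf S\le H_0$. Since $H_0\ge\max(7\log2,4\log n)$, we have $H\le8H_0/7$, and hence $7\sqrt H<8\sqrt{H_0}$.

The second entry of the minimum has a simple origin. An estimate with risk $R$ on $n$ observations has risk $\mathrm O(R\sqrt{n/k})$ on $k$ observations. On $k$ observations it has only $kr_1p$ free real parameters, however irregular the functions $\lambda_j$ may be.

For sample point estimates, the geometry of balls gives more. Take $\kappa=d$ and define
$$R^*=R_n^*(f)=\inf_h\mathbf E\Big\|\frac1n\sum_{i=1}^nK_{h(X_i)}(\cdot-X_i)-f\Big\|,$$
where the infimum is over all measurable $h:\mathbb R^d\to(0,\infty)$. Introduce the increasing functions
$$\Psi_1(\varepsilon)=\varepsilon^{2/3},\qquad\Psi_d(\varepsilon)=\varepsilon^{\frac{d+1}{2d+1}}\big(\log(e+1/\varepsilon)\big)^{\frac d{4d+2}}\quad(d\ge2).$$

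**Theorem 3.2** *Let $\kappa=d$.*

*(a) There are data-based bandwidths $\hat h_1,\dots,\hat h_n$ such that, for every density $f$ on $\mathbb R^d$,*
$$\mathbf E\Big\|\frac1n\sum_{i=1}^nK_{\hat h_i}(\cdot-X_i)-f\Big\|\le C\,\Psi_d(R^*).$$

*(b) If $r_1=1$ and $\phi$ does not depend on $x$, then, with a suitable pilot, the second entry of the minimum in (3.2) may be replaced by $C\Psi_d(R)$.*

No smoothness, boundedness or tail condition is imposed on $f$. The next theorem shows that the exponents are the right ones. Its infima range over all estimates based on $n$ observations.

**Theorem 3.3** *(a) Let $d=1$. For all $n,r_1,r_2,p$ and all $\varepsilon\ge n^{-1/2}$, there is a model $\Theta_{r_2}$, with $\ell=1$ and a single partition in each of $\mathcal P_1$ and $\mathcal P_2$, such that*
$$\inf_{\hat f}\sup_{f:\,R\le7\varepsilon}\mathbf E\|\hat f-f\|\ge c\min\Big\{1,\;\sqrt{\frac{r_1r_2p}n},\;(r_1p)^{1/4}\sqrt\varepsilon\Big\}.$$

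*(b) Let $\varepsilon_n=n^{-1/2}$ if $d=1$, and $\varepsilon_n=n^{-2/(d+4)}$ if $d\ge2$. For $\varepsilon_n\le\varepsilon\le c$,*
$$\inf_{\hat f}\sup_{f:\,R^*\le C\varepsilon}\mathbf E\|\hat f-f\|\ge c\,\varepsilon^{\frac{d+1}{2d+1}}.$$

Take $m$ proportional to $n$. In the range where the remainder of (3.2) dominates the oracle term and is below one, part (a) shows that its joint dependence on $r_1,r_2,p$ and $R$ is optimal up to a factor $\sqrt{\log n}$. Part (b) matches Theorem 3.2 up to a constant when $d=1$. For $d\ge2$, we do not know whether the logarithm in $\Psi_d$ is needed.

**Corollary 3.1** *For $d=1$ and all large $n$,*
$$c\,n^{1/6}\le\inf_{\hat f}\sup_f\frac{\mathbf E\|\hat f-f\|}{R_n^*(f)}\le C\,n^{1/6}.$$
*The upper bound is attained by a sample point estimate with data-based bandwidths.*

This is a sample point counterpart, with the exact order, of the lower bound $n^{1/10}$ of Devroye and Lugosi (2000) for balloon estimates. Our results are statistical, and we make no claim about computation time.

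## 4 Examples

**Example 1** Let $d=1$, and let $\mathcal P_a$ contain all partitions into $r_a$ intervals, numbered from left to right. Then $\Pi_a(t)\le(t+1)^{r_a}$. For fixed $r_1,r_2,p,\ell$ and $m=\lfloor n/\log n\rfloor$, the bound (3.2) becomes
$$3\big(1+\mathrm O(1/\log n)\big)R+\mathrm O(\log n/\sqrt n).$$
The leading factor in (1.1) is $5(1+\mathrm O(1/\sqrt{\log n}))$ for the same choice.

**Example 2** Following Devroye, Lugosi and Udina (2000), cut the line into $r$ intervals and give a common bandwidth to the observations in each one. With $m=\lfloor n/2\rfloor$, Theorem 3.2(b) gives
$$\mathbf E\|f_n-f\|\le9R+C\min\big\{\sqrt{r\log n/n},\;R^{2/3}\big\}.$$
If $R$ is of order $n^{-2/5}$, the second entry is of smaller order once $r\ge n^{7/15}$. The error is then $\mathrm O(n^{-4/15})$, however large $r$ is.

**Example 3** Jones (1990) considers bandwidths $\alpha(x,\mu)\,b(X_i)$ with $b=f^{-1/2}$. Suppose that $\alpha$ is a polynomial of fixed degree in a parameter $\mu$ of fixed dimension. Taking $\lambda_1(y)=(\mu,b(y))$, we may let $b$ range over all positive measurable functions. For $R\le1$, the selected estimate has error
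$$\mathrm O\big((\log n)^{1/4}\sqrt R+\sqrt{\log n/n}\big).$$
The oracle here may use the true density in $b$, without any histogram approximation.

## 5 Proofs

We use four known facts. Below, $\omega$ is a vector of independent uniform signs, and
$$Z=\sup_{q,q'\in\mathcal F}\Big|\int s_{q,q'}\,d\mu_m-\int s_{q,q'}f\Big|\le2 .$$

**(A)** For real $a_j$, $\mathbf E|\sum\omega_ja_j|\ge(\sum a_j^2/2)^{1/2}$ (Szarek, 1976). By symmetrization, independent centered variables satisfy $\mathbf E(\sum\xi_j^2)^{1/2}\le2\sqrt2\,\mathbf E|\sum\xi_j|$.

**(B)** Conditionally on $\mathcal F$, $\mathbf EZ\le2\sqrt{2\log(2\mathbf S)/m}$. If the Yatracos class has VC dimension at most $v\ge1$, then $\mathbf EZ\le C\sqrt{v/m}$. These are the standard symmetrization and chaining bounds; see Devroye and Lugosi (2001, Chapters 3 and 4).

**(C)** A family of $M$ polynomials of degree at most $\ell$ in $D$ variables has at most $(8e\ell M)^D$ sign vectors in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).

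**(D)** If $F$ is convex and $B$-Lipschitz on $\mathbb R^N$, then $\log\mathbf Ee^{t(F(\omega)-\mathbf EF(\omega))}\le Ct^2B^2$ for all real $t$ (Talagrand, 1995).

### 5.1 The general inequality

**Proof of Proposition 2.1** Clearly $\Delta(q)\le\|q-f\|+Z$. Moreover,
$$\|q-q'\|=\int s_{q,q'}(q-q')\le\Delta(q)+Z+\|q'-f\|,$$
so $\|q-f\|\le\Delta(q)+Z+2\mathcal E$. A minimum distance estimate therefore has error at most
$$3\mathcal E+2Z+1/n,\tag{5.1}$$
and every $q\in\mathcal F_0$ satisfies
$$\|q-f\|\le3\mathcal E+Z+\max(Z,4z)+1/n.\tag{5.2}$$
Condition on $\mathcal F$. By (B), $\mathbf EZ\le2\sqrt2z$. Changing one validation point changes $Z$ by at most $2/m$, so the bounded difference inequality gives
$$\mathbf P\{Z>3.6z\}\le e^{-m(0.75z)^2/2}\le1/n.$$
Taking expectations in (5.2) gives the bound with $7z$.

For the other bound there are three cases.

- If $Z\le3.6z$ and $\mathcal E<0.4z$, then $\mathcal F_0$ contains every $q\in\mathcal F$ with $\|q-f\|\le0.4z$. Hence $\|f_n-f\|\le\mathcal E+2\|\tilde f-f\|+1/n$.
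- If $Z\le3.6z$ and $\mathcal E\ge0.4z$, then $Z+\max(Z,4z)\le7.6z\le19\min(\mathcal E,z)$.
- If $Z>3.6z$, then $Z+\max(Z,4z)\le5$. This case has probability at most $1/n$.

Use (5.2) in the last two cases and take expectations. ∎

**Proof of Proposition 3.1** We follow the count of Berlinet, Biau and Rouvière (2005), but fix all cell labels at once. Take sample points $x_1,\dots,x_{n-m}$ and test points $y_1,\dots,y_m$. For a pair $(\theta,\theta')$, their labels can be chosen in at most $\Pi_1(m)^2\Pi_2(n)^2$ ways.

Given the labels, the bandwidths at the pairs $(y_t,x_i)$ are polynomials of degree at most $\ell$ in $D=2r_1r_2p$ variables. The signs of these polynomials and of their differences with $|y_t-x_i|$, at most $4n^2$ in all, determine which kernel terms are nonzero. Given these signs, clearing the positive denominators turns each inequality $f_{n-m,\theta}(y_t)>f_{n-m,\theta'}(y_t)$ into a polynomial inequality of degree at most $2dn\ell$. Two applications of (C) give at most $(2dn\ell)^{CD}$ subsets for each choice of labels. Finally, $4\log n\le4V$. ∎

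**Lemma 5.1** *For $\theta\in\Theta_\infty$ and $1\le k\le n$,*
$$R_k(\theta)\le\min\Big\{\frac{2n-k}k,\;9\sqrt{\frac nk}\Big\}R_n(\theta).$$
*Moreover, $R_n^*(f)\ge1/(144\sqrt n)$ for every $f$.*

**Proof** We may assume $R_n=R_n(\theta)<\infty$. Write $f_{k,\theta}-f=b+T_k/k$, where $b$ is the bias and $T_k$ is a sum of $k$ i.i.d. centered functions. Then $\|b\|\le R_n$ and $\mathbf E\|T_n\|\le2nR_n$. By Jensen's inequality,
$$R_k\le\mathbf E\|b+T_n/k\|\le\frac nkR_n+\frac{n-k}k\|b\|,$$
which gives the first bound.

Next form $J=\lfloor n/k\rfloor\ge n/(2k)$ blocks of size $k$. Fact (A) and the Cauchy–Schwarz inequality give, pointwise,
$$\sqrt J\,\mathbf E|T_k|\le2\sqrt2\,\mathbf E|T_{Jk}|\le2\sqrt2\,\mathbf E|T_n|.$$
Hence $R_k\le R_n+8\sqrt{n/k}\,R_n$.

Finally, take a half-space of probability $1/4$. When $X_1$ falls in it, $K_{h(X_1)}(\cdot-X_1)$ gives it mass at least $1/2$. Every sample point estimate thus has $R_1\ge1/16$, and we apply the second bound with $k=1$. ∎

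**Lemma 5.2** *Let $n_0=\lfloor n/3\rfloor$. Let $\mathcal M_1,\dots,\mathcal M_J$, with $J\le n^2$, be classes of integrable functions built from $X_1,\dots,X_{n_0}$. Let $Z_j$ be the variable $Z$ for $\mathcal M_j$ and the next $n_0$ observations. There is an estimate $\tilde f$ such that, for every $f$,*
$$\mathbf E\|\tilde f-f\|\le C\min\Big\{1,\;\min_j\Big(\mathbf E\inf_{q\in\mathcal M_j}\|q-f\|+\mathbf EZ_j\Big)\Big\}+C\sqrt{\frac{\log n}n}.$$

**Proof** Use the second block of $n_0$ observations to choose a minimum distance estimate in each class. Use the third block to choose a minimum distance estimate among these $J$ functions and the zero function. Apply (5.1) twice. At the last stage, (B) applies with $\mathbf S\le(J+1)^2$. ∎

**Proof of Theorem 3.1** For $k\le n_0$, let $\mathcal M_k$ consist of the functions
$$x\mapsto\frac1k\sum_{i=1}^k\sum_{j=1}^{r_1}\mathbf 1_{B_j}(x)K_{\phi(x,X_i,\lambda_{ij})}(x-X_i),\qquad P\in\mathcal P_1,\ \lambda_{ij}\in\mathbb R^p.$$
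They are integrable by (3.1), and they include $f_{k,\theta}$ for every $\theta\in\Theta_\infty$. The count in the proof of Proposition 3.1 applies with $D=2kr_1p$, and the sample points no longer need labels. By (B) and Lemma 5.1,
$$\mathbf E\inf_{q\in\mathcal M_k}\|q-f\|+\mathbf EZ_k\le9\sqrt{\frac nk}\,R+C\sqrt{\frac{kV+\log\Pi_1(n)}n}.$$
Assume $R<\infty$ and take $k=\lfloor nR/\sqrt V\rfloor+1$. If $k\le n_0$, Lemma 5.2 yields
$$\mathbf E\|\tilde f-f\|\le CV^{1/4}\sqrt R+C\sqrt{(V+\log\Pi_1(n))/n}.$$
If $k>n_0$, then $R\ge\sqrt V/5$, and the same bound follows from the entry $1$ in that lemma.

Now apply Proposition 2.1. Lemma 5.1 gives $\mathbf E\mathcal E\le(1+2m/(n-m))R\le3R$. Since $\mathbf S\le2^m$, we also have $z\le2\sqrt{\log n}\le2\sqrt V$. Therefore $\min(\mathbf E\mathcal E,z)\le\sqrt6\,V^{1/4}\sqrt R$, and (3.2) follows. ∎

### 5.2 Sample point estimates

We show that a density with small $R^*$ is close to a class of small VC dimension. Dyadic cubes are half-open and may have any side $2^j$, $j\in\mathbb Z$. An *$s$-shape* is obtained by dividing a dyadic cube into $2^{sd}$ equal subcubes and keeping those whose centers lie in some given closed ball.

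For $d\ge2$, let $\mathcal M_{N,s}$ be the class of linear combinations of at most $sN$ indicators of dyadic cubes and at most $N$ indicators of $s$-shapes. For $d=1$, we use only $s=1$, and $\mathcal M_{N,1}$ is the class of integrable right-continuous step functions with at most $N$ jumps.

**Lemma 5.3** *The Yatracos class of $\mathcal M_{N,s}$ has VC dimension at most $CsN$.*

**Proof** For $d=1$, its members are unions of at most $2N$ intervals.

Let $d\ge2$, and fix $t$ points. Dyadic cubes are nested or disjoint, so they have at most $2t$ traces on these points. Consider a cube $Q$ with trace $T$. If $T$ lies in one of the $2^{sd}$ subcubes, every shape in $Q$ has trace $T$ or $\emptyset$. Otherwise, $Q$ is the smallest dyadic cube containing $T$ or one of its first $s-1$ ancestors. Balls have VC dimension $d+1$, so each cube carries at most $(2^{sd}+1)^{d+1}$ shapes. Altogether, the $s$-shapes have at most $te^{Cs}$ traces.

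On the $t$ points, a difference $q-q'$ lies in the span of at most $2sN$ cube traces and $2N$ shape traces. Choose these traces, and apply Sauer's lemma to the positivity sets of their span. For $t=ysN$ with $y\ge4$, the number of subsets is at most
$$(ey)^{2sN}\big(eyse^{Cs}/2\big)^{2N}(ey/4)^{4sN}\le(ey)^{CsN}.$$
This is less than $2^t$ when $y$ is a large enough constant. ∎

**Lemma 5.4** *Suppose that $n^{-1/2}\le\varepsilon\le1/2$ and $R^*<\varepsilon$. There are integers $N\ge1$ and $1\le s\le n$ such that*
$$\inf_{q\in\mathcal M_{N,s}}\|q-f\|+\sqrt{sN/n}\le C\Psi_d(\varepsilon).$$

For $d=1$ we borrow the level-set argument of atomic decompositions (see Frazier and Jawerth, 1990). For $d\ge2$ we use Maurey's sampling argument after removing a coarse approximation, in the spirit of Makovoz (1996) and Siegel and Xu (2021).

**Proof** Choose $h$ with risk at most $\varepsilon$. Write $u_i=K_{h(X_i)}(\cdot-X_i)=\mathbf 1_{D_i}/|D_i|$, where $D_i$ is a ball, and put
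$$g=\frac1n\sum_iu_i,\qquad G=\frac1n\Big(\sum_iu_i^2\Big)^{1/2}.$$
Centering the $u_i$ and applying (A), we get
$$\mathbf E\|G\|\le2\sqrt2\,\mathbf E\|g-\mathbf Eg\|+n^{-1/2}\le7\varepsilon.$$
Fix a realization with $\|g-f\|+\|G\|\le8\varepsilon$. It suffices to approximate this function $g$.

*The case $d=1$.* Let $\Omega_k=\{G>2^k\}$ for $k\in\mathbb Z$. Let $k(i)$ be the largest $k$ with $|D_i\cap\Omega_k|>|D_i|/2$. It exists because $G$ is bounded and is at least $1/(n|D_i|)$ on $D_i$. Set
$$g_k=\frac1n\sum_{k(i)=k}u_i,\qquad U_k=\bigcup_{k(i)=k}D_i,$$
taking right-continuous versions of the $g_k$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Thus $|U_k|\le4|\Omega_k|$, and
$$\sum_k2^k|U_k|\le8\|G\|\le C\varepsilon.\tag{5.3}$$
When $k(i)=k$, at least half of $D_i$ lies outside $\Omega_{k+1}$. The total variation of $g_k$ is therefore at most
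$$\frac2n\sum_{k(i)=k}\frac1{|D_i|}\le4n\int_{U_k\setminus\Omega_{k+1}}G^2\le16\,n\,4^k|U_k|.$$
Put $t_k=2^k\varepsilon^{-1/3}$ and $q=\sum_kt_k\lfloor g_k/t_k+\zeta\rfloor$, with $\zeta$ uniform on $[0,1)$. The $k$th term vanishes off $U_k$ and is within $t_k$ of $g_k$. By (5.3), $\|q-g\|\le C\varepsilon^{2/3}$.

A jump of size $a$ in $g_k$ survives the rounding with probability at most $a/t_k$. By (5.3) again, the expected number of jumps of $q$ is at most $Cn\varepsilon^{4/3}$. Some value of $\zeta$ therefore proves the lemma with $N=\lceil Cn\varepsilon^{4/3}\rceil$.

*The case $d\ge2$.* Attach $D_i$ to the largest dyadic cube that contains its center and has diameter at most its radius. This cube $Q$ lies in $D_i$, and $|D_i|\le C|Q|$. Let $w_Q$ be the fraction of the balls attached to $Q$. Then
$$G\ge c\sqrt{w_Q/n}\,/|Q|\quad\text{on }Q.$$
The volumes of the dyadic cubes containing a point form a geometric sequence. Hence
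$$\sum_{w_Q\ge t}\mathbf 1_Q/|Q|\le C\sqrt{n/t}\;G.$$
Put $A=\varepsilon\sqrt n\ge1$. Integrating, and using $\sum w_Q=1$, we obtain
$$\operatorname{Card}\{Q:w_Q\ge t\}\le\min\{CAt^{-1/2},\,t^{-1}\}.$$
Let $\alpha=(d+1)/(2d)$ and $\tau=1/(1+\alpha)=2d/(3d+1)$, so that $1/2<\tau<1$. Integrate the last bound in $t$, splitting at $t=A^{-2}$ for the second sum, to get
$$\sum_{w_Q<t}w_Q\le CA\sqrt t,\qquad\sum_Qw_Q^\tau\le CA^{2-2\tau}.\tag{5.4}$$

Let $s=\lceil\log_2(1/\varepsilon)\rceil\le n$ and $t=\eta/A^2$, with $\eta$ to be chosen. Discard the balls attached to cubes with $w_Q<t$. By (5.4), this costs at most $C\sqrt\eta$.

For each remaining cube $Q$, put $k=k_Q=\lceil(w_Q/t)^\tau\rceil$. Let $P_Q$ be the operator that averages over the dyadic grid whose mesh, relative to the side of $Q$, lies in $(\frac12(sk)^{-1/d},(sk)^{-1/d}]$. The balls attached to $Q$ meet at most $Csk$ grid cubes, of total volume at most $C|Q|$. The function $u_i-P_Qu_i$ vanishes except on the grid cubes meeting $\partial D_i$, so
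$$\|u_i-P_Qu_i\|_2^2\le C(sk)^{-1/d}/|Q|.$$
Let $\bar u$ be the average of the $u_i$ attached to $Q$, and draw $I_1,\dots,I_k$ independently and uniformly from their indices. Replace the contribution $w_Q\bar u$ of $Q$ to $g$ by the unbiased approximation
$$w_Q\Big(P_Q\bar u+\frac1k\sum_{j=1}^k(u_{I_j}-P_Qu_{I_j})\Big).$$
By the Cauchy–Schwarz inequality and the identity $1-\alpha\tau=\tau$, some outcome has $L_1$ error at most
$$Cw_Qs^{-1/(2d)}k^{-\alpha}\le Cs^{-1/(2d)}\,t\,(w_Q/t)^\tau.$$
Each drawn ball meets at most $C$ dyadic cubes of the size of $Q$. In the terms $u_{I_j}$, replace its indicator by the sum of the indicators of the $s$-shapes that it defines in these cubes. Summed over all $Q$, this costs at most $C2^{-s}\le C\varepsilon$.

By (5.4), $\sum_Q(w_Q/t)^\tau\le CA^2\eta^{-\tau}$. We have thus built a function $q\in\mathcal M_{N,s}$ with
$$N=\lceil Cn\varepsilon^2\eta^{-\tau}\rceil,\qquad\|q-f\|\le C\big(\varepsilon+\sqrt\eta+s^{-1/(2d)}\eta^{1-\tau}\big).$$
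Choose $\eta=(\varepsilon s^\alpha)^{(3d+1)/(2d+1)}$. Then
$$s^{-1/(2d)}\eta^{1-\tau}=\varepsilon\sqrt s\,\eta^{-\tau/2}=\varepsilon^{\frac{d+1}{2d+1}}s^{\frac d{4d+2}}.$$
Also $\sqrt\eta\le C\varepsilon^{(d+1)/(2d+1)}$, because $3d+1>2d+2$. In particular $\eta\le C$, so rounding $N$ up affects only the constant. The lemma follows. ∎

**Proof of Theorem 3.2** Apply Lemma 5.2 to the classes $\mathcal M_{N,s}$ with $N,s\le n$. By Lemma 5.3 and (B), their variables $Z$ have expectation at most $C\sqrt{sN/n}$.

Put $\varepsilon=144R^*$. Lemma 5.1 gives $\varepsilon\ge n^{-1/2}$, so $\sqrt{\log n/n}\le C\Psi_d(\varepsilon)$. If $\varepsilon>1/2$, or if Lemma 5.4 returns $N>n$, then $\Psi_d(\varepsilon)\ge c$, and we use the entry $1$ in Lemma 5.2. Otherwise we use the class supplied by Lemma 5.4. In all cases,
$$\mathbf E\|\tilde f-f\|\le C\Psi_d(R^*).$$

For (a), choose $(\hat h_1,\dots,\hat h_n)\in(0,\infty)^n$ so that the resulting estimate is closest to $\tilde f$, up to $1/n$. Its risk is at most $R^*+2\mathbf E\|\tilde f-f\|+1/n$. This is at most $C\Psi_d(R^*)$, since $R^*\le2$.

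For (b), the estimates are sample point estimates, except that terms with nonpositive bandwidth are dropped. The probability of dropping a term is $\int(f-\mathbf Ef_{n,\theta})\le R_n(\theta)$. Giving such terms the bandwidth $1$ shows that $R^*\le2R$. Moreover $R\le2$, so $\mathbf E\mathcal E\le3R\le C\Psi_d(R)$. Proposition 2.1 and Lemma 5.1 complete the proof. ∎

### 5.3 Lower bounds

Both lower bounds rest on the next lemma. Its proof uses the mutual information argument of Russo and Zou (2016).

**Lemma 5.5** *Let $f_0$ be a density with $f_0\ge c_0>0$ on a set $U\subset[-1,1]^d$. Let $v_1,\dots,v_N$ vanish off $U$, and suppose that $f_\omega=f_0+\sum\omega_jv_j$ is a density for every $\omega\in\{-1,1\}^N$. If $\|\sum t_jv_j\|_2\le\delta|t|/\sqrt N$ for all $t\in\mathbb R^N$, then every estimate satisfies*
$$\max_\omega\mathbf E_{f_\omega}\|\hat f-f_\omega\|\ge\frac1{\sqrt2}\int\Big(\sum_jv_j^2\Big)^{1/2}-C\delta^2\sqrt{\frac n{c_0N}}.$$

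**Proof** Give $\omega$ the uniform prior $\pi$. For a fixed integrable $q$, the function $F_q(\omega)=\|q-f_\omega\|$ is convex and $B$-Lipschitz on $\mathbb R^N$, with $B=2^{d/2}\delta/\sqrt N$. By symmetry and (A),
$$\mathbf E_\pi F_q\ge\mathbf E_\pi\Big\|\sum\omega_jv_j\Big\|\ge\frac1{\sqrt2}\int\Big(\sum v_j^2\Big)^{1/2}.$$
Fact (D) and the variational formula for relative entropy give, for every law $\pi'$,
$$\mathbf E_{\pi'}F_q\ge\mathbf E_\pi F_q-CB\sqrt{\mathrm{KL}(\pi',\pi)}.$$
Apply this conditionally on the data, with $q=\hat f$ and $\pi'$ the posterior. The expectation of $\mathrm{KL}(\pi',\pi)$ is the mutual information between $\omega$ and the sample. It is at most
$$n\max_\omega\mathrm{KL}(f_\omega,f_0)\le n\max_\omega\int_U(f_\omega-f_0)^2/f_0\le n\delta^2/c_0.$$
Jensen's inequality finishes the proof. ∎

**Proof of Theorem 3.3(a)** Put $D=r_1p$, and let $\delta$ be the minimum in the statement. Set
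$$T=\max(1,n\delta^2/D),\quad r'=\min(T,\delta^{-2}),\quad r=\lfloor r'\rfloor,\quad b=\lfloor T/r'\rfloor.$$
Then
$$br\le r_2,\qquad r\le\delta^{-2},\qquad b\le n\varepsilon^2,\qquad N:=brD\ge n\delta^2/4.$$

Divide $[0,1)$ into $b$ equal blocks $J_\beta$, and each block into $r$ equal intervals $J_{\beta j}$. These intervals form the partition in $\mathcal P_2$. Also divide $[0,1)$ into $128N$ equal *elementary intervals*, colored cyclically by the $D$ pairs $a=(a_1,a_2)$ with $a_1\le r_1$ and $a_2\le p$. The value of $a_1$ defines the partition in $\mathcal P_1$. In both partitions, the complement of $[0,1)$ joins the first cell.

Let $W_1,\dots,W_r$ be the first $r$ Rademacher functions, rescaled to each elementary interval. They take the values $\pm1$, and on each such interval they are centered and mutually orthogonal.

For $x,y\in[0,1)$, define
$$\Gamma_0(x,y)=\frac b8\sum_{l=0}^72^l\,\mathbf 1_{[\lfloor2^lbx\rfloor=\lfloor2^lby\rfloor]}.$$
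Then $\int_0^1\Gamma_0(x,y)\,dy=1$. When $x,y$ share a block, we have $b/8\le\Gamma_0\le32b$ and $|x-y|\,\Gamma_0(x,y)\le1/4$.

Let $\eta=c_1\delta\sqrt r$, with $0<c_1\le1/16$. For $x\in J_\beta$ of color $a$ and $y\in J_{\beta j}$, set
$$\Gamma_\omega(x,y)=\Gamma_0(x,y)+\eta b\,\omega_{\beta ja}W_j(x).$$
For such $x,y$, let $\phi(x,y,\lambda)$ be the affine function of the $a_2$th coordinate of $\lambda$ that equals $1/(2\Gamma_0(x,y)\pm2\eta bW_j(x))$ when this coordinate is $\pm1$. When $x,y$ do not share a block, set $\phi=0$ and $\Gamma_\omega=0$. Condition (3.1) holds because $\phi(\cdot,y,\lambda)$ takes finitely many values.

Since $\Gamma_0/2\le\Gamma_\omega\le3\Gamma_0/2$, we have $|x-y|\le1/(2\Gamma_\omega)$ within a block. Therefore each estimate $n^{-1}\sum_i\Gamma_\omega(\cdot,X_i)$ belongs to the model.

Let $v_{\beta ja}$ be the restriction of $(\eta/r)W_j$ to the part of $J_\beta$ of color $a$, and put
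$$f_\omega=\mathbf 1_{[0,1)}+\sum\omega_{\beta ja}v_{\beta ja}.$$
This is a density, and it gives each elementary interval its Lebesgue measure. As $\Gamma_\omega(x,\cdot)$ is constant on these intervals,
$$\int\Gamma_\omega(x,y)f_\omega(y)\,dy=f_\omega(x).$$
The estimate above is thus unbiased for $f_\omega$, with variance at most $48bf_\omega(x)/n$. Hence $R\le\sqrt{48b/n}\le7\varepsilon$.

The $N$ functions $v_{\beta ja}$ are orthogonal, each has $L_2$ norm $c_1\delta/\sqrt N$, and their squares sum to $c_1^2\delta^2$ on $[0,1)$. Lemma 5.5 gives the lower bound $c_1\delta/\sqrt2-Cc_1^2\delta$. Take $c_1$ small. ∎

For part (b) we use randomized bandwidths. For a law $\nu$ on $\mathbb R^d\times(0,\infty)$, define
$$\mathcal T\nu(x)=\int K_\rho(x-y)\,\nu(dy,d\rho),\qquad\sigma(\nu)=\int\Big(\int K_\rho(x-y)^2\,\nu(dy,d\rho)\Big)^{1/2}dx.$$

**Lemma 5.6** *If the first marginal of $\nu$ has density $f$, then $R_n^*(f)\le\|\mathcal T\nu-f\|+\sigma(\nu)/\sqrt n$.*

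**Proof** The right-hand side bounds the risk of $n^{-1}\sum K_{\rho_i}(\cdot-X_i)$, where the $(X_i,\rho_i)$ are independent with law $\nu$. Since $\rho\mapsto K_\rho$ is continuous in $L_1$, rounding $\rho$ to finitely many values changes this risk arbitrarily little. Let $\pi_j(y)$ be the conditional probabilities of these values. The risk is then a finite sum of integrals
$$\int F_{j_1\dots j_n}(y_1,\dots,y_n)\prod_i\pi_{j_i}(y_i)f(y_i)\,dy,\qquad0\le F_{j_1\dots j_n}\le2.$$
Cut each cube $Q$ of a fine grid into pieces of volumes $\int_Q\pi_j$, and give the $j$th piece the $j$th value. This defines a nonrandom bandwidth function. As the mesh tends to zero, the indicators of its level sets converge to the $\pi_j$ weak-$*$ in $L_\infty$. Their tensor products converge in the same sense, so the risks converge. ∎

**Proof of Theorem 3.3(b)** Put $h=(n\varepsilon^2)^{-1/d}/4\le1/4$ and $U=[-1,1]^d$.

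*Step 1: a base law.* We construct $\nu_0$, with marginal density $f_0$, such that
$$\nu_0\ge c_0\mathbf 1_U(y)\,dy\otimes(\delta_h+\delta_{2h}),\qquad\|\mathcal T\nu_0-f_0\|\le C\varepsilon,\qquad\sigma(\nu_0)\le Ch^{-d/2}.\tag{5.5}$$
Here $\delta_h$ is a point mass and $c_0$ depends only on $d$.

For $d\ge2$, fix a smooth compactly supported density $f_0$ that is positive on $U$, and use the bandwidths $h$ and $2h$ with equal probabilities. The bias is at most $Ch^2\le C\varepsilon$, because $\varepsilon\ge n^{-2/(d+4)}$. The other two conditions are immediate.

For $d=1$, we make the bias vanish. Consider the Markov chain that, at $y$, draws $\rho$ equal to $\max(2,|y|)$ or to half of it, with equal probabilities, and moves to a uniform point of $[y-\rho,y+\rho]$. For $|y|\ge2$, the next state $Y'$ is $y$ times a nonnegative, nonconstant variable with mean one and a fixed law. For $|y|\le2$, we have $|Y'|\le4$. Hence
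$$\mathbf E\{|Y'|^{1/2}\mid y\}\le\gamma|y|^{1/2}+2\quad\text{for some }\gamma<1.$$
The Cesàro averages of the laws of the chain started at $0$ therefore have bounded moments of order $1/2$. The transition is weakly continuous, so any weak limit point is stationary and has a finite moment of that order.

Let $(Y,\rho)$ be a stationary state and its radius. We have $\mathbf P\{|Y|\le2\}>0$, since $[-2,2]$ is reached in one step from every state with positive probability. Let $\nu_0$ be the law of $(\xi+hY,h\rho)$, where $\xi$ is independent and uniform on $[-2,2]$. Stationarity gives $\mathcal T\nu_0=f_0$. The event $\{|Y|\le2\}$ gives the first condition in (5.5).

Since $\rho\ge1$, the inner integral in $\sigma(\nu_0)$ is at most $f_0(x)/(2h)\le1/(8h)$. For $|x|\ge4$, the inequality $|Y|\le2\rho$ shows that a nonzero contribution requires $h\rho\ge|x|/6$. The inner integral is then at most
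$$9x^{-2}\,\mathbf P\{\rho\ge|x|/6\}\le C|x|^{-5/2}.$$
Its square root is integrable at infinity, and (5.5) follows.

*Step 2: perturbations.* Divide $[-\frac12,\frac12]^d$ into $N=a^{-d}$ cubes $x_j+[0,a]^d$. Choose the integer $1/a$ so that $L=h/a$ satisfies
$$\varepsilon^{-2/(2d+1)}\le L\le2\varepsilon^{-2/(2d+1)}.$$
Then $N\ge L^dn\varepsilon^2\ge nL^{-(d+1)}$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$, normalized so that its $d$th iterated Laplacian $\psi$ satisfies $|\psi|\le1$. Note that $\psi\neq0$ and $\int\psi=0$. Put
$$\psi_j=\psi\Big(\frac{\cdot-x_j}a\Big),\qquad\chi_j=\chi\Big(\frac{\cdot-x_j}a\Big),\qquad v_j=(K_{2h}-K_h)*\psi_j.$$
The $v_j$ vanish off $U$ and have integral zero.

Let $w=\sum t_j\psi_j$ and $w_0=\sum t_j\chi_j$. Both have $L_2$ norm at most $C|t|/\sqrt N$. Their Fourier transforms satisfy $|\hat w(\zeta)|=(a|\zeta|)^{2d}|\hat w_0(\zeta)|$, so
$$(a|\zeta|)^{-\beta}|\hat w|\le|\hat w|+|\hat w_0|\qquad(0\le\beta\le2d).$$
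The classical bound $|\hat K(\zeta)|\le C|\zeta|^{-(d+1)/2}$ and Plancherel's identity now give
$$\Big\|\sum t_jv_j\Big\|_2\le CL^{-\frac{d+1}2}\frac{|t|}{\sqrt N},\qquad\Big\|K_h*\sum t_jv_j\Big\|_2\le CL^{-(d+1)}\frac{|t|}{\sqrt N}.\tag{5.6}$$

We also need a lower bound. Consider $x=x_j+a(L+s)u$, with $|u|=1$ and $|s|\le\sqrt d$. For large $L$, the ball of radius $2h$ around $x$ contains the $j$th cube. Hence
$$|v_j(x)|=K(0)L^{-d}\Big|\int_{|y-(L+s)u|\le L}\psi(y)\,dy\Big|.$$
As $L\to\infty$, the integral tends to $\int_{y\cdot u>s}\psi$. This limit is continuous in $(u,s)$ and vanishes for $|s|>\sqrt d$. It is not identically zero, because integrals over half-spaces determine $\psi$. Polar coordinates and Fatou's lemma give $\|v_j\|\ge ca^d/L$ for all large $L$, that is, for $\varepsilon\le c$.

Moreover, $v_j(x)\ne0$ only if the $j$th cube meets one of the spheres of radii $h$ and $2h$ around $x$. At most $CL^{d-1}$ cubes do so. By the Cauchy–Schwarz inequality,
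$$\int\Big(\sum v_j^2\Big)^{1/2}\ge cL^{-\frac{d-1}2}\sum_j\|v_j\|\ge cL^{-\frac{d+1}2}.\tag{5.7}$$

*Step 3: the oracle reproduces the perturbations.* For $0<\eta\le c_0/3$, put $w=\eta\sum\omega_j\psi_j$ and $v=\eta\sum\omega_jv_j$. Then $|w|\le\eta$ and $|v|\le2\eta$. Define
$$\nu_\omega=\nu_0+w(y)\,dy\otimes\delta_{2h}+(v-w)(y)\,dy\otimes\delta_h.$$
By (5.5), $0\le\nu_\omega\le2\nu_0$. It is a probability measure with marginal density $f_\omega=f_0+v$. Since $v=(K_{2h}-K_h)*w$,
$$\mathcal T\nu_\omega-f_\omega=(\mathcal T\nu_0-f_0)+K_h*v.$$
The function $K_h*v$ is supported in $[-2,2]^d$, so (5.6) gives $\|K_h*v\|\le CL^{-(d+1)}\le C\varepsilon$. Also $\sigma(\nu_\omega)/\sqrt n\le C(nh^d)^{-1/2}\le C\varepsilon$. Lemma 5.6 yields $R_n^*(f_\omega)\le C\varepsilon$ for every $\omega$.

Finally, apply Lemma 5.5 to the functions $\eta v_j$. By (5.6), (5.7) and $N\ge nL^{-(d+1)}$, every estimate has risk at least $(c\eta-C\eta^2)L^{-(d+1)/2}$ at some $f_\omega$. For a small constant $\eta$, this is at least $c\,\varepsilon^{(d+1)/(2d+1)}$. ∎

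**Proof of Corollary 3.1** By Theorem 3.2(a) and Lemma 5.1, the ratio for the selected estimate is at most $C(R^*)^{-1/3}\le Cn^{1/6}$. The lower bound is Theorem 3.3(b) with $\varepsilon=n^{-1/2}$. ∎
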